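\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.5cm]{geometry}

\newcommand{\ALCQ}{\mathcal{ALCQ}}
\newcommand{\ALCN}{\mathcal{ALCN}}
\newcommand{\LQ}{\ALCQ(\circ)}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\lev}{\mathrm{lev}}
\newcommand{\NEXP}{\textsc{NExpTime}}
\newcommand{\cn}[1]{\mathsf{#1}}
\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\bigsqcap}{\mathop{\mbox{\Large$\sqcap$}}}
\newcommand{\QED}{\hfill$\Box$\par\medskip}
\newcommand{\Proof}[1][]{\par\noindent\textbf{Proof#1}\ }

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{Definition}{Definition}
\newenvironment{definition}{\begin{Definition}\rm}{\end{Definition}}

\title{On Decidability of Description Logics\\ with Arithmetic on Role Chains}
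\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Number restrictions in Description Logics have been strengthened in two ways: by counting successors along role chains, as in $\LQ$, and by imposing arithmetic conditions on the counts. Either extension is decidable on its own. We determine exactly when they can be combined, over finitely branching interpretations.

Concept satisfiability in $\LQ$ extended with finitely many Presburger-definable predicates is decidable if and only if each predicate is a Boolean combination of congruences and of comparisons of one argument with a constant. With numbers in binary it is then \NEXP-complete. The negative half rests on a second characterization: if an $\LQ$-concept contains one symbolic number, the possible sets of values making it satisfiable are exactly the first-order spectra. Finally, with ABoxes, or with unions of chains of different lengths, congruences are lost too: among all numerical predicates, only the Boolean combinations of comparisons with constants preserve decidability.
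\end{abstract}

\noindent\textbf{Keywords:} Description Logic, Decidability, Role Composition, Presburger Arithmetic, Spectrum

\section{Introduction}

The number restrictions of a Description Logic (DL) count the successors of an individual along one role and compare the result with a constant. Both parts of this operation can be made more expressive.

The first direction concerns \emph{what is counted}. Baader and Sattler \cite{BS99} allowed role chains in number restrictions and proved concept satisfiability decidable for the resulting logic $\ALCN(\circ)$. Grandi \cite{Gr03} extended this to qualified number restrictions. He obtained a \NEXP\ upper bound for $\LQ$, also in the presence of unions and intersections of chains of the same length, and he showed that inverse roles make the logic undecidable.

The second direction concerns \emph{what is said about the counts}. On direct successors, linear inequalities and congruences can be allowed at no cost: satisfiability is \textsc{PSpace}-complete for Presburger modal logic \cite{DL10} and for the DL $\mathcal{ALCSCC}$ \cite{Ba17}, and it stays decidable with inverse roles \cite{BOPT21}. Baader and Sattler \cite{BS99} also studied symbolic numbers in restrictions on atomic roles. They proved undecidability when numerical variables can be freely quantified inside concepts, and decidability for a restricted logic.

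Simple descriptions need both directions at once. The concepts
\[
\#(\mathtt{friend}\circ\mathtt{employer}.\top)\;\geq\;\#(\mathtt{friend}.\top)
\qquad\text{and}\qquad
\#(\mathtt{child}\circ\mathtt{child}.\top)\equiv 0 \pmod 2
\]
describe the persons whose friends have at least as many different employers as there are friends, and the persons with an even number of grandchildren. The usual methods for arithmetic constraints rely on tree models and on replacing successors by their multiplicities. As observed in \cite{Gr03}, this is just what fails for role chains, because different paths may end in the same individual.

We determine how much arithmetic $\LQ$ can take. Interpretations are finitely branching, as is usual for arithmetic constraints, and numbers are written in binary. Call a predicate on the natural numbers a \emph{threshold predicate} if it is a Boolean combination of conditions $x_i\geq a$, and \emph{recognizable} if congruences may be used as well. Our main result is a dichotomy.

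\begin{quote}
\emph{Let $\PP$ be a finite set of Presburger-definable predicates. Concept satisfiability in $\LQ$ extended with $\PP$ is \NEXP-complete if all members of $\PP$ are recognizable, and undecidable otherwise.}
\end{quote}

The negative half is proved in Sec.~\ref{sec:undec}. We first show that $\LQ$-concepts with a single symbolic number define exactly the first-order spectra. For instance, there is a concept $C(n)$ that is satisfiable precisely when $n$ is prime. It follows that the upper bound of \cite{Gr03}, whose tightness was left open there, is tight for binary coding, even for one fixed concept in which only a number varies.

The positive half is proved in Sec.~\ref{sec:dec}. Selecting witnesses in a model does not suffice, since it destroys congruences. We therefore repair the counts with partially duplicated pieces of the model, and show that the effects of these pieces generate a group containing the required correction. The argument covers unions of chains of the same length within \NEXP, and intersections of such chains within 2-\NEXP. In Sec.~\ref{sec:limits} we show that the condition on lengths is now essential. With unions of different lengths, or with ABoxes, every predicate other than a threshold predicate causes undecidability, whether or not it is Presburger-definable.

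Some related results concern other logics. Presburger constraints over several steps occur in work on graph neural networks \cite{BLT,KL26}, but there \emph{paths} are counted rather than their distinct endpoints. For two-variable logic, ultimately periodic counting is decidable \cite{BKT20}, whereas equicardinality is not \cite{GOR99}. That logic has no role composition, and with counting quantifiers its spectra are semilinear \cite{KT15}. Spectra of cardinality queries over DL knowledge bases are studied in \cite{MP24}.

\subsection*{Preliminaries on Numerical Predicates}

An interpretation $\I$ assigns sets to concept names and binary relations to role names, over a non-empty domain. \emph{All interpretations are finitely branching}: each element has finitely many successors for each role name. For $\LQ$ itself this is no restriction, since its satisfiable concepts have finite models \cite{Gr03}.

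A \emph{chain} $w=R_1\circ\cdots\circ R_l$ of role names, of length $l\geq1$, denotes their relational composition. We write $R^l$ if all names equal $R$. A \emph{uniform role} is an expression $\rho=\bigsqcup_i\bigsqcap_j w_{ij}$ whose chains all have the same length $|\rho|$. Its \emph{width} is the largest number of chains in one disjunct. A \emph{term} is an expression $\#(\rho.D)$, where $\rho$ is a role and $D$ a concept. Its value at $x$ is the number of $y\in D^\I$ with $(x,y)\in\rho^\I$.

Let $\PP$ be a set of \emph{numerical predicates} $P\subseteq\N^k$, of any arities. The concepts of $\LQ[\PP]$ are built from concept names with $\top,\neg,\sqcap,\sqcup$, the number restrictions $(t\geq a)$ and $(t\leq a)$, and the expressions $P(t_1,\dots,t_k)$ for $P\in\PP$. Here $t,t_1,\dots,t_k$ are terms whose roles are chains. The concept $P(t_1,\dots,t_k)$ holds where the values of the terms form a tuple in $P$. The concepts $(t=a)$, $\exists\rho.D$, $\forall\rho.D$, $C\Rightarrow D$ and $C\Leftrightarrow D$ are the usual abbreviations. For $\PP=\emptyset$ we obtain $\LQ$. We also consider the extension by uniform roles, and the logic $\ALCQ(\circ,\sqcup)[\PP]$, which allows unions of chains of any lengths.

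The \emph{depth} of a concept name is $0$, that of $\#(\rho.D)$ is $|\rho|$ plus the depth of $D$, and all other constructors take the maximum. For a non-uniform union, $|\rho|$ is the largest length of a chain. A concept is \emph{satisfiable} if it has an instance in some interpretation. An \emph{ABox} is a finite set of assertions $C(a)$ and $R(a,b)$, and is \emph{consistent} if it has a model.

\begin{definition}
For $\theta,m\geq1$, let $a\approx_{\theta,m}b$ mean that $a=b$, or that $a,b\geq\theta$ and $a\equiv b\pmod m$. A predicate is \emph{recognizable} if, for some $\theta$ and $m$, it is invariant under $\approx_{\theta,m}$ in each argument. It is a \emph{threshold predicate} if $m=1$ can be chosen.
\end{definition}

This agrees with the descriptions given above. Recognizable Presburger predicates are also known as monadically decomposable \cite{HLRW20}. Every congruence $\sum a_ix_i\equiv b\pmod m$ is recognizable, while $x=y$, $x\leq y$ and $2x\geq y$ are not.

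The \emph{spectrum} of a first-order sentence is the set of sizes of its finite models. We use four classical results.
\begin{itemize}
\item Every Presburger-definable predicate is a Boolean combination of linear inequalities and linear congruences (Presburger's quantifier elimination).
\item It is undecidable whether a first-order sentence has a finite model \cite{Tr50}.
\item A set of positive integers is a spectrum iff the binary representations of its members are accepted in nondeterministic time $2^{O(l)}$, where $l$ is the input length \cite{JS74}.
\item It is undecidable whether a tiling system admits a tiling of $\Z\times\Z$ that is periodic in both directions \cite{GK72}.
\end{itemize}

\section{Undecidability of $\LQ$ with Non-Recognizable Predicates}\label{sec:undec}

A \emph{schema} $C(n)$ is an $\LQ$-concept in which some numbers have been replaced by the symbol $n$. Its \emph{spectrum} is the set of all $N\geq1$ such that $C(N)$ is satisfiable. We first translate a first-order sentence $\varphi$ into a schema $C_\varphi(n)$ with the same spectrum. Afterwards we simulate $n$ with an arbitrary non-recognizable Presburger predicate.

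Without changing its spectrum, we may assume that
\[
\varphi=\mathsf Q_1x_1\cdots\mathsf Q_kx_k\;\psi ,
\]
where $\psi$ is built with $\wedge$ and $\vee$ from equalities $x_i=x_j$ and literals $\pm A(x_{i_1},\dots,x_{i_r})$, all of the same arity $r\geq1$. To obtain this form, replace functions by their graphs and pass to negation normal form. Replace $x\neq y$ by $A_{\neq}(x,y)$, for a new symbol $A_{\neq}$, and add the conjunct $\forall x\,\neg A_{\neq}(x,x)$. Then equalize arities by repeating last arguments, and move the quantifiers to the front.

The schema uses one role name $R$, a concept name $A$ for each relation symbol $A$, and the concept names of Table~\ref{tab:sorts}. We call the latter \emph{sorts}. Each sort $S$ has a level $\lev(S)$.

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|l|}\hline
Sort & Level & Intended instances\\ \hline\hline
$B$ & $1$ & witnesses for bijections\\
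$E_0,\dots,E_k$ & $i+1$ for $E_i$ & assignments to $x_1,\dots,x_i$\\
$L$ & $k+2$ & table lookups\\
$J$ & $k+3$ & single checks\\
$H_0,\dots,H_r$ & $k+4$ & pointers into the table\\
$T_0,\dots,T_r$ & $k+5+j$ for $T_j$ & table entries for $j$-tuples\\
$V_1,\dots,V_k$ & $k+r+6$ & values of the variables\\
$Z$ & $k+r+7$ & elements of the structure\\
$K_1,\dots,K_r$ & $k+r+8$ & keys for the argument positions\\ \hline
\end{tabular}
\caption{The sorts of $C_\varphi(n)$.}\label{tab:sorts}
\end{table}

The whole schema stands at level $0$. If a term $\#(R^l.D)$ stands at level $\ell$, then $D$ stands at level $\ell+l$. At level $\ell<\lev(S)$ we abbreviate
\[
\#S:=\#(R^{\lev(S)-\ell}.S),\qquad
\dia S D:=\exists R^{\lev(S)-\ell}.(S\sqcap D),\qquad
[S]D:=\forall R^{\lev(S)-\ell}.(S\Rightarrow D).
\]
Let the schema be evaluated at an element $o$. An \emph{$S$-element} is an instance of $S$ that is an $R^{\lev(S)}$-successor of $o$. An $S'$-element is \emph{below} an $S$-element if it is one of its $R^{\lev(S')-\lev(S)}$-successors. This relation is transitive. Two patterns will be used:
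\begin{align*}
\cn{Match}(S,S')&:=(\#S=n)\sqcap(\#S'=n)\sqcap[S](\#S'=1)\sqcap\forall R^{\lev(S)-\ell}.\big(S\sqcup(\#S'=0)\big),\\
\cn{Link}(S,S',X,a)&:=\dia J\big((\#S\geq1)\sqcap(\#S'\geq1)\sqcap(\#X=a)\big).
\end{align*}
Suppose that $\cn{Match}(S,S')$ holds at $x$. Map each $S$-element below $x$ to the only $S'$-element below it. By the last conjunct, this map is onto the $S'$-elements below $x$. Both sets have the same finite size, so it is a \emph{bijection}.

The translation has three parts.

\medskip\noindent\textbf{Domain specification} provides the elements of the structure, with one copy of them for each variable and each argument position:
\[
\cn{Dom}:=\bigsqcap_{S\in\{V_1,\dots,V_k,Z,K_1,\dots,K_r\}}(\#S=n)\ \sqcap\ \bigsqcap_{i=1}^k\dia B\,\cn{Match}(V_i,Z)\ \sqcap\ \bigsqcap_{j=1}^r\dia B\,\cn{Match}(Z,K_j).
\]

\noindent\textbf{Relation specification} provides a search tree with one leaf for each $r$-tuple:
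\[
\cn{Tab}:=(\#T_0=1)\ \sqcap\ \bigsqcap_{j=1}^r[T_{j-1}]\,\cn{Match}(T_j,K_j)\ \sqcap\ \bigsqcap_{j=0}^r[H_j](\#T_j=1).
\]

\noindent\textbf{Evaluation} checks the literals by following a branch of this tree. At the level of $E_k$, let $\psi^*$ be obtained from $\psi$ by reading $\wedge,\vee$ as $\sqcap,\sqcup$, replacing $x_i=x_j$ by $\cn{Link}(V_i,V_j,Z,1)$, and replacing $\pm A(x_{i_1},\dots,x_{i_r})$ by
\begin{multline*}
\dia L\Big(\bigsqcap_{j=0}^r(\#H_j=1)\ \sqcap\ \dia{H_r}\dia{T_r}(\pm A)\\
\sqcap\ \bigsqcap_{j=1}^r\big(\cn{Link}(H_{j-1},H_j,T_j,n)\sqcap\cn{Link}(H_j,V_{i_j},K_j,1)\big)\Big).
\end{multline*}
Put $\cn{Asg}_i:=\bigsqcap_{1\leq j\leq i}(\#V_j=1)$ and $F_k:=\psi^*$. At the level of $E_{i-1}$, put
\[
F_{i-1}:=\begin{cases}
\dia{E_i}(\cn{Asg}_i\sqcap F_i)&\text{if }\mathsf Q_i=\exists,\\
\cn{Match}(E_i,V_i)\sqcap[E_i](\cn{Asg}_i\sqcap F_i)&\text{if }\mathsf Q_i=\forall.
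\end{cases}
\]
Finally, $C_\varphi(n):=\cn{Dom}\sqcap\cn{Tab}\sqcap\dia{E_0}F_0$.

\begin{lemma}\label{lem:sound}
If $N\geq1$ and $C_\varphi(N)$ is satisfiable, then $\varphi$ has a model of size $N$.
\end{lemma}
\Proof
Let $o$ be an instance of $C_\varphi(N)$ in $\I$. The universe of our structure is the set of the $N$ $Z$-elements. Each witness for a conjunct $\dia B\,\cn{Match}(S,S')$ of $\cn{Dom}$ has $N$ elements of both sorts below it, hence all of them. So ``below'' is a bijection from the $V_i$-elements to the $Z$-elements, and a bijection $\mathit{key}_j$ from the $Z$-elements to the $K_j$-elements.

Let $t()$ be the only $T_0$-element. By $\cn{Tab}$, exactly one $T_j$-element below $t(a_1,\dots,a_{j-1})$ has $\mathit{key}_j(a_j)$ below it. Call it $t(a_1,\dots,a_j)$. Let $A(a_1,\dots,a_r)$ hold iff $t(a_1,\dots,a_r)\in A^\I$.

An $E_i$-element $e$ satisfying $\cn{Asg}_i$ determines an assignment $(a_1,\dots,a_i)$, where $a_j$ is the $Z$-element below the only $V_j$-element below $e$. We show by downward induction on $i$ that, if $e$ also satisfies $F_i$, then this assignment satisfies $\mathsf Q_{i+1}x_{i+1}\cdots\mathsf Q_kx_k\,\psi$.

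For $i=k$ it suffices to treat literals. Every $V_j$-element below a $J$-element below $e$ is the one that determines $a_j$. Hence a witness for $\cn{Link}(V_j,V_{j'},Z,1)$ has both $a_j$ and $a_{j'}$ below it, and $a_j=a_{j'}$.

Consider now an $L$-element witnessing the translation of $\pm A(x_{i_1},\dots,x_{i_r})$. Let $h_j$ be the only $H_j$-element below it, and $t_j$ the only $T_j$-element below $h_j$. We claim that $t_j=t(a_{i_1},\dots,a_{i_j})$. This is clear for $j=0$. For $j\geq1$, the witness for $\cn{Link}(H_{j-1},H_j,T_j,N)$ has below it both $t_j$ and the $N$ $T_j$-elements below $t_{j-1}$. Thus $t_j$ is one of the latter. The witness for $\cn{Link}(H_j,V_{i_j},K_j,1)$ has below it both $\mathit{key}_j(a_{i_j})$ and the $K_j$-element below $t_j$, so these coincide. This proves the claim. The conjunct $\dia{H_r}\dia{T_r}(\pm A)$ then says that the literal is true.

For the induction step, let $e$ be an $E_{i-1}$-element satisfying $\cn{Asg}_{i-1}\sqcap F_{i-1}$. By transitivity, the assignment of an $E_i$-element below $e$ extends that of $e$. This settles the case $\mathsf Q_i=\exists$. If $\mathsf Q_i=\forall$, then $\cn{Match}(E_i,V_i)$ ensures that all $N$ extensions occur. \QED

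\begin{lemma}\label{lem:complete}
If $\varphi$ has a model of size $N$, then $C_\varphi(N)$ is satisfiable.
\end{lemma}
\Proof
Fix such a model and Skolem functions for $\varphi$. We describe a graph of \emph{arcs} between elements that have one sort each, the one suggested by their names. Below, $a$ ranges over the model and $\bar a$ over tuples.
\begin{itemize}
\item There are arcs $v_{i,a}\to z_a\to k_{j,a}$ for all $i,j,a$. For each $i$, one $B$-element has arcs to all $v_{i,a}$. A further $B$-element has arcs to all $z_a$.
\item For each $\bar a$ of length $j\leq r$ there are $t_{\bar a}$ of sort $T_j$ and $h_{\bar a}$ of sort $H_j$, with an arc $h_{\bar a}\to t_{\bar a}$. For $j<r$ there are arcs $t_{\bar a}\to t_{\bar aa}$. The leaf $t_{a_1\dots a_r}$ has arcs to $k_{1,a_1},\dots,k_{r,a_r}$, and belongs to $A$ iff $A(a_1,\dots,a_r)$ holds.
\item The partial assignments $\bar a$ that follow the Skolem functions form a tree of elements $e_{\bar a}$ of sort $E_{|\bar a|}$. The leaf $e_{a_1\dots a_k}$ has arcs to $v_{1,a_1},\dots,v_{k,a_k}$.
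\item For each equality $x_i=x_j$ true at such a leaf, the leaf has an arc to a new $J$-element with arcs to $v_{i,a_i}$ and $v_{j,a_j}$.
\item For each literal $\pm A(x_{i_1},\dots,x_{i_r})$ true at such a leaf, the leaf has an arc to a new $L$-element. Put $\bar b_j=(a_{i_1},\dots,a_{i_j})$. For $1\leq j\leq r$, the $L$-element has arcs to two new $J$-elements. The first has arcs to $h_{\bar b_{j-1}}$ and $h_{\bar b_j}$, the second to $h_{\bar b_j}$ and $v_{i_j,a_{i_j}}$.
\end{itemize}
A root $o$ of level $0$ has arcs to the $B$-elements, to $t_{()}$ and to $e_{()}$. Replace each arc by an $R$-path whose length is the difference of the levels, and whose inner elements are new and have no sort. Then ``below'' is reachability along arcs.

The first item makes $\cn{Dom}$ true at $o$. An element $t_{\bar a}$ reaches one $K_j$-element if $j\leq|\bar a|$ and all $N$ otherwise, which gives $\cn{Tab}$. An element $e_{\bar a}$ reaches only $v_{j,a_j}$ in sort $V_j$ for $j\leq|\bar a|$, and it reaches all $N$ values of the next variable if that variable is universal. The last two items witness the translations of the true literals. Hence each $e_{\bar a}$ satisfies $\cn{Asg}_{|\bar a|}\sqcap F_{|\bar a|}$. \QED

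\begin{theorem}\label{th:spectra}
The spectra of $\LQ$-schemas are exactly the first-order spectra. One role name suffices to obtain all of them.
\end{theorem}
\Proof
Lemmata~\ref{lem:sound} and~\ref{lem:complete} give one inclusion. For the other, fix a schema $C(n)$. We apply Corollary~\ref{cor:small} below, which does not depend on this section, with $m=1$ and $\theta=O(N)$. It shows that a satisfiable $C(N)$ has a model of size $N^{O(1)}$. Such a model can be guessed and checked in time $N^{O(1)}$, so the spectrum of $C(n)$ is a first-order spectrum by \cite{JS74}. \QED

By padding, some \NEXP-complete set is accepted in nondeterministic time $2^{O(l)}$. Together with \cite{JS74,Tr50}, this gives the following.

\begin{corollary}\label{cor:hard}
There is a fixed schema $C(n)$ for which satisfiability of $C(N)$, with $N$ given in binary, is \NEXP-complete. It is undecidable whether a given schema has a non-empty spectrum.
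\end{corollary}

To remove the symbol $n$, we need a predicate to single out arbitrarily large numbers. Related periodicity arguments are used to test monadic decomposability in \cite{HLRW20}.

\begin{lemma}\label{lem:jump}
Let $P\subseteq\N^{1+q}$ be Presburger-definable and not recognizable. After a permutation of its arguments, there are $m,b,p\geq1$ with the following property. Call $x$ a \emph{jump} for $\bar y\in\N^q$ if $x\geq b$ and exactly one of $P(x,\bar y)$ and $P(x+m,\bar y)$ holds. Then no $\bar y$ has more than $p$ jumps, and for every $N$ some $\bar y$ has $p$ jumps that are all at least $N$.
\end{lemma}
\Proof
Write $P$ as a Boolean combination of inequalities and congruences, and let $m$ be a common multiple of the moduli. Single out one argument $x$ and fix the others. Call $x$ \emph{critical} if adding $m$ to it changes the truth value of $P$. Adding $m$ changes no congruence, and it changes a given inequality for at most $m$ values of $x$. So the number of critical values has a bound independent of the other arguments.

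If all critical values in all argument positions were below some $\theta$, then $P$ would be invariant under $\approx_{\theta,m}$. Hence they are unbounded in some position, say the first. Let $p(b)$ be the maximum, over all $\bar y$, of the number of critical values $x\geq b$. This function is positive and non-increasing, so it has a constant value $p$ from some $b\geq1$ on. \QED

\begin{theorem}\label{th:undec}
If $P$ is Presburger-definable and not recognizable, then concept satisfiability (and thus subsumption) is undecidable for $\LQ[\{P\}]$, even with one role name.
\end{theorem}
\Proof
We reduce finite satisfiability of first-order sentences. By relativizing to a new non-empty unary predicate, we may assume that $\varphi$ has either no finite model or models of all sufficiently large sizes.

Take $m,b,p$ from Lemma~\ref{lem:jump} and put $\lambda=k+r+8$. Add a sort $G$ of level $\lambda+1$, sorts $Y_1,\dots,Y_q$ of level $\lambda+2$, and concept names $U,U_2,\dots,U_p$. Write $\#\bar Y$ for $\#Y_1,\dots,\#Y_q$. In $C_\varphi(n)$ the symbol $n$ occurs only in subconcepts $(\#S=n)$, and these are in the scope of $\sqcap,\sqcup,\exists,\forall$ only. For such an occurrence at level $\ell$, write $|D|$ for $\#(R^{\lev(S)-\ell}.D)$, and put $S_1:=S$ and $S_i:=S_{i-1}\sqcup U_i$. Replace the occurrence by
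\begin{multline}\label{eq:repl}
(\#G\geq1)\sqcap(|S|\geq b)\sqcap\bigsqcap_{i=2}^p\big(|U_i\sqcap\neg S_{i-1}|\geq1\big)\\
\sqcap\ \bigsqcap_{i=1}^p\Big(\big(|U\sqcap\neg S_i|=m\big)\sqcap\big(P(|S_i|,\#\bar Y)\Leftrightarrow\neg P(|S_i\sqcup U|,\#\bar Y)\big)\Big).
\end{multline}
Let $C'_\varphi$ be the conjunction of the resulting concept with $(\#G=1)\sqcap\forall R^{\lambda+1}.G$.

Suppose that $o$ is an instance of $C'_\varphi$. Then $o$ has exactly one $R^{\lambda+1}$-successor. Let $y_i$ be the number of $R$-successors of that element in $Y_i$. At any $R^\ell$-successor of $o$ that satisfies (\ref{eq:repl}), the terms $\#\bar Y$ have the values $\bar y$, and $|S_1|<\dots<|S_p|$ are jumps for $\bar y$. There are no further jumps, so $|S|$ is the least jump $N$ for $\bar y$. This number exists, because $o$ satisfies the replacement of $(\#Z=n)$, and it is the same for all occurrences. By monotonicity, $o$ is an instance of $C_\varphi(N)$. So $\varphi$ has a finite model by Lemma~\ref{lem:sound}.

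Conversely, let $\varphi$ have finite models. Choose $\bar y$ with jumps $N_1<\dots<N_p$ such that $\varphi$ has a model of size $N_1$, and take the interpretation built in Lemma~\ref{lem:complete} for $N_1$. At each level $1,\dots,\lambda$, add $m$ new elements in $U$ and $N_i-N_{i-1}$ new elements in $U_i$ for $2\leq i\leq p$. Add one element in $G$ at level $\lambda+1$, and $y_i$ elements in $Y_i$ at level $\lambda+2$. Each new element belongs to only one concept name. Make every new element an $R$-successor of all elements of the preceding level. No old element is reachable from a new one, so the verification in Lemma~\ref{lem:complete} is unaffected. Moreover, (\ref{eq:repl}) holds at each element of level $\ell$ that satisfies $(\#S=N_1)$. Hence $C'_\varphi$ is satisfiable. \QED

\section{Decidability of $\LQ$ with Recognizable Predicates}\label{sec:dec}

We prove a small model property, directly for the logic with uniform roles. Fix a satisfiable concept $C_0$ and numbers $\theta,m\geq1$ such that all predicates in $C_0$, number restrictions included, are invariant under $\approx\;:=\;\approx_{\theta,m}$. Let $d$ be the depth of $C_0$, and let $c\geq1$ bound the width of its roles. Let $\W$ be the set of non-empty factors (contiguous subchains) of its chains. Let $s$ bound $|\W|$, the number of subconcepts and the number of terms of $C_0$. Put
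\[
\kappa:=10\,s^2\theta m^3 .
\]

\begin{definition}
A \emph{layered graph} $\G$ has finitely many nodes. Each node has a level in $\{0,\dots,d\}$ and a label, which is a set of subconcepts of $C_0$. Edges carry role names and lead from one level to the next. A term $t=\#(\rho.D)$ \emph{counts} $z$ at $u$ if $z$ is a $\rho$-successor of $u$ with $D$ in its label. The number of such $z$ is $t^\G(u)$.

A map $h:\G'\to\G$ is \emph{faithful} if it preserves levels, labels and edges, and $t^{\G'}(u)\approx t^\G(h(u))$ for all nodes $u$ of $\G'$ and all terms $t$ of $C_0$.
\end{definition}

Faithful maps compose. As in \cite{BS99,Gr03}, levels are available because the chains in a role have the same length. Indeed, let $o\in C_0^\I$. Define $\G_0$ on the pairs $(x,i)$ such that $i\leq d$ and $x$ is reachable from $o$ in exactly $i$ steps along role names of $C_0$. The node $(x,i)$ has level $i$, is labelled with the subconcepts true at $x$, and has an $R$-edge to $(y,i+1)$ whenever $(x,y)\in R^\I$. This graph is finite. If $t=\#(\rho.D)$ and $i+|\rho|\leq d$, then $t^{\G_0}(x,i)$ is the value of $t$ at $x$ in $\I$.

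\begin{lemma}\label{lem:truth}
If $\G$ has a node of level $0$ and a faithful map to $\G_0$, then $C_0$ has a model whose domain is the set of nodes of $\G$.
\end{lemma}
\Proof
Interpret role names by the edges and concept names by the labels. We show by induction on a subconcept $D$ that, at nodes of level at most $d-\mathrm{depth}(D)$, it is true iff it is in the label. The Boolean cases are clear. Let $D=P(t_1,\dots,t_k)$, and let $u$ be mapped to $(x,i)$. By induction, the value of $t_j$ at $u$ is $t_j^\G(u)$. This is $\approx$-equivalent to the value of $t_j$ at $x$ in $\I$, and $P$ is invariant under $\approx$. Finally, a node of level $0$ is mapped to $(o,0)$ and so has $C_0$ in its label. \QED

We make the levels small one after the other, allowing the deeper levels to grow in the meantime. The following structure records the progress.

\begin{definition}
A \emph{$k$-decomposition} of $\G$ consists of a set $M$ of nodes, the \emph{core}, which contains all nodes of level at most $k$, and a partition of the other nodes into \emph{regions}, with no edges between different regions. The \emph{boundary} $\partial Q$ of a region $Q$ is the set of core nodes with an edge to or from $Q$. The \emph{size} of the decomposition is $|M|$ plus the number of regions. Its \emph{breadth} is the largest cardinality of a boundary.

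Given a subconcept $D$ and pairs $(f_1,w_1),\dots,(f_c,w_c)\in\partial Q\times\W$, not necessarily distinct, their \emph{entry set} consists of the $z\in Q$ that have $D$ in their label and are reached from each $f_j$ by a $w_j$-path lying in $Q$ after $f_j$. The decomposition is \emph{free} if every entry set is empty or has at least $\theta$ elements.
\end{definition}

\begin{definition}
A subset $U$ of a region $Q$ is \emph{upper} if it contains every predecessor in $Q$ of each of its nodes. The graph $Q^U$ consists of two copies of $Q$ glued along $Q\setminus U$. Thus it has nodes $(z,0)$ and $(z,1)$ for $z\in Q$, which are identified iff $z\notin U$, and an $R$-edge from $(z,i)$ to $(z',i)$ for each $R$-edge from $z$ to $z'$ in $Q$. To \emph{attach} $Q^U$ to $\G$ is to add a new copy of it, in which $(z,i)$ has the level and label of $z$ and the same edges to and from the core as $z$.
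\end{definition}

\begin{lemma}\label{lem:main}
Let $\G$ have a $k$-decomposition of size at most $\sigma$ and breadth at most $\beta$, where $k<d$ and $\beta\geq1$.
\begin{enumerate}
\item $\G$ has a free $k$-decomposition of breadth at most $\beta':=(\kappa^d\beta)^{c^d}$ and size at most $\beta'\sigma$.
\item Suppose that the given decomposition is free, and let $\G^+$ be obtained by attaching each graph in a finite list of graphs $Q^U$ exactly $m$ times. Then the projection $\G^+\to\G$ is faithful.
\item Suppose that the given decomposition is free. Then there is a faithful map $\G'\to\G$ whose image contains the core, such that $\G'$ has a $(k+1)$-decomposition of breadth at most $\kappa\beta$ and size at most $\kappa\beta^3\sigma$.
\end{enumerate}
\end{lemma}

Before proving the Lemma, we draw its consequence. The graph $\G_0$ has a $0$-decomposition of size at most $2$ and breadth at most $1$, with core $\{(o,0)\}$. Apply Parts 1 and 3 in turn, $d$ times. One round replaces the bound $\beta$ by $\beta'':=(\kappa^{d+1}\beta)^{c^d}$ and multiplies the size by at most $(\beta'')^4$. Hence all breadth bounds are at most $\kappa^{d(d+1)c^{d^2}}$. In a $d$-decomposition every node is in the core, so Lemma~\ref{lem:truth} yields the following.

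\begin{corollary}\label{cor:small}
$C_0$ has a model with at most $2\,\kappa^{4d^2(d+1)c^{d^2}}$ elements.
\end{corollary}

\Proof[ of Part 1 of Lemma~\ref{lem:main}]
The regions are treated independently. A non-empty entry set lies within one level. For $l=k+1,\dots,d$ in this order, proceed as follows: while the region $Q$ has a non-empty entry set at level $l$ with fewer than $\theta$ elements, move this set to the core.

Such a move leaves the entry sets at levels less than $l$ unchanged, and it can only shrink those at level $l$. So the final decomposition is free. Let $b$ be $\beta$ plus the number of nodes moved out of $Q$ before level $l$ is treated. The non-empty entry sets at level $l$ are given by at most $s(sb)^c$ choices of parameters. Each choice causes at most one move, since its entry set is empty afterwards. Thus $b$ grows to at most $b+\theta s(sb)^c\leq(\kappa b)^c$. After at most $d$ levels we have $b\leq(\kappa^d\beta)^{c^d}=\beta'$.

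The new boundary of $Q$ consists of old boundary nodes and moved nodes, so it has at most $\beta'$ elements. Each region adds at most $\beta'-1$ nodes to the core, which gives the bound on the size. \QED

\Proof[ of Part 2 of Lemma~\ref{lem:main}]
Call the attached graphs and the original regions $Q=Q^\emptyset$ the \emph{pieces} of $\G^+$. The \emph{copies} of a node are its preimages under the projection. Paths lift as follows.
\begin{itemize}
\item[(a)] A path inside $Q$ from $u$ to $z$ lifts to a path from $(u,i)$ to $(z,i)$, in every piece $Q^U$ and for $i=0,1$. Conversely, since $U$ is upper, a path inside the piece from $(u,i)$ to a copy of $z$ ends in $(z,i)$.
\item[(b)] A path of $\G$ from $u$ to $z$ that contains a core node lifts to a path from any copy of $u$ to any copy of $z$. Indeed, use (a) before the first core node and after the last one, and the original path in between.
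\end{itemize}
Fix a term $t=\#(\rho.D)$ and a copy $u'$ of a node $u$. Let $X$ be the set of nodes counted by $t$ at $u$ in $\G$. Every node counted at $u'$ is a copy of a member of $X$. Call $z\in X$ \emph{remote} if, for some disjunct of $\rho$, each of its chains labels a path from $u$ to $z$ that contains a core node.

If $z$ is remote, then by (b) all its copies are counted at $u'$. Their number is congruent to $1$ modulo $m$, and it equals $1$ if $z\in M$.

If $z$ is not remote, then $u$ and $z$ lie in the same region. Let $u'=(u,i)$ in some piece. By (a) and (b), the node $(z,i)$ of that piece is counted at $u'$. No other copy of $z$ is counted: one of the paths witnessing it would have to avoid the core, and such a path ends in $(z,i)$.

Therefore $t^{\G^+}(u')\geq|X|$ and $t^{\G^+}(u')\equiv|X|\pmod m$, with equality unless some $z\notin M$ is remote. In that case take the paths showing that $z$ is remote. Let $f_j$ be the last core node on the $j$-th path, and $w_j$ the chain labelling the rest of that path. The entry set of $D$ and the pairs $(f_j,w_j)$ contains $z$ and is contained in $X$. By freeness, $|X|\geq\theta$. In all cases $t^{\G^+}(u')\approx|X|$. \QED

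\Proof[ of Part 3 of Lemma~\ref{lem:main}]
Let $\mathrm{top}(Q)$ be the set of nodes of level $k+1$ in the region $Q$. A \emph{gadget} is a triple $(Q,S,U)$, where $Q$ is a region, $S\subseteq\mathrm{top}(Q)$, $|S|\leq s\beta$, and $U\subseteq Q$ is upper.

A finite list $\mathcal L$ of gadgets defines a graph $\G_{\mathcal L}$ as follows. For each $(Q,S,U)$ in the list, attach $Q^U$ $m$ times. In \emph{one} of these $m$ pieces, declare all copies of nodes of $S$ to be \emph{kept}. We call $S$ the kept set of that piece. All other pieces, including the original regions, have kept set $\emptyset$. Finally, delete all nodes of level $k+1$ that are neither in the core nor kept.

The deletion does not affect counts at the remaining nodes of level greater than $k$. By Part~2, the projection $\G_{\mathcal L}\to\G$ satisfies the condition on counts at those nodes. Let $O$ be the set of pairs $(x,t)$ of a node of level at most $k$ and a term, so that $|O|\leq\sigma s$. Let $v(\G),v(\G_{\mathcal L})\in\N^O$ be the corresponding vectors of counts. It remains to choose a short list $\mathcal L$ for which these vectors are $\approx$-equivalent in every coordinate.

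\smallskip\noindent\emph{Step 1: paths between core nodes.}
Consider a region $Q$, nodes $f,g\in\partial Q$ with $f$ of level $k$, and $w\in\W$. If there is a $w$-path from $f$ to $g$ whose interior is non-empty and lies in $Q$, choose one, let $y$ be its second node, and put $(Q,\{y\},\emptyset)$ on the list. This takes at most $\sigma s\beta^2$ gadgets.

Now two core nodes joined by a $w$-path in $\G$, with $w\in\W$, are also joined by a $w$-path in $\G_{\mathcal L}$. Indeed, the path contains at most one deleted node, and this node follows a core node $f$ of level $k$. The segment from $f$ to the next core node can be replaced by a path through one of the chosen gadgets. In particular, each pair in $O$ counts the same core nodes in $\G$ and in $\G_{\mathcal L}$. Let $v_M\in\N^O$ be the vector of the numbers of these core nodes.

\smallskip\noindent\emph{Step 2: the contribution of a gadget.}
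Let $z\in Q$ and $S\subseteq\mathrm{top}(Q)$. A path from a node of level at most $k$ to $z$ is \emph{$S$-admissible} if the node following its last core node belongs to $S$ or has level greater than $k+1$. Define $\chi_S(z)\in\{0,1\}^O$ as follows. Its entry at $(x,\#(\rho.D))$ is $1$ iff $D$ is in the label of $z$ and, for some disjunct of $\rho$, each of its chains labels an $S$-admissible path from $x$ to $z$ in $\G$.

Consider a copy of $z$ in a piece with kept set $S$. It survives the deletion and is counted by $t$ at $x$ in $\G_{\mathcal L}$ iff the entry of $\chi_S(z)$ at $(x,t)$ is $1$. In one direction, paths to the copy project to $S$-admissible paths. In the other, Step~1 replaces an $S$-admissible path up to its last core node, and (a) lifts the rest to the piece without using a deleted node.

Put $g_S(z):=\chi_S(z)-\chi_\emptyset(z)$, $g(z):=g_{\mathrm{top}(Q)}(z)$, and
\[
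\gamma(Q,S,U):=\sum_{z\in Q}g_S(z)+\sum_{z\in U}g_S(z).
\]
Before the deletion, the number of copies of each node is congruent to $1$ modulo $m$. Summing over all copies, we find for every list $\mathcal L$ containing the gadgets of Step~1:
\begin{align}
v(\G)&= v_M+\sum_{z\notin M}\chi_\emptyset(z)+\sum_{z\notin M}g(z),\label{eq:old}\\
v(\G_{\mathcal L})&\equiv v_M+\sum_{z\notin M}\chi_\emptyset(z)+\sum_{(Q,S,U)\text{ in }\mathcal L}\gamma(Q,S,U)\pmod m.\label{eq:new}
\end{align}

For each $z\in Q$ there is a set $S_z\subseteq\mathrm{top}(Q)$ with $|S_z|\leq s\beta$ and $\chi_{S_z}(z)=\chi_{\mathrm{top}(Q)}(z)$. To obtain it, consider each $(f,w)\in\partial Q\times\W$ with $f$ of level $k$. If there is a $w$-path from $f$ to $z$ lying in $Q$ after $f$, put the second node of one such path into $S_z$.

\smallskip\noindent\emph{Step 3: thresholds.}
If a pair $(x,t)\in O$ counts only core nodes in $\G$, the same is true in $\G_{\mathcal L}$, and the two counts are equal. Otherwise it counts a node $z$ of some region $Q$. Since $x\in M$, the node $z$ is remote, and $t^\G(x)\geq\theta$ as in Part~2. Put $\theta$ occurrences of $(Q,S_z,\emptyset)$ on the list. Each contributes a counted copy of $z$, so $t^{\G_{\mathcal L}}(x)\geq\theta$, whatever gadgets are added later. This takes at most $\sigma s\theta$ gadgets.

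\smallskip\noindent\emph{Step 4: residues.}
Let $\Lambda$ be the subgroup of $(\Z/m\Z)^O$ generated by the vectors $\gamma(Q,S,U)$ of all gadgets. For $z\in Q$, let $U$ consist of the nodes of $Q$ whose level is less than that of $z$. Both $U$ and $U\cup\{z\}$ are upper, and
\[
\gamma(Q,S_z,U\cup\{z\})-\gamma(Q,S_z,U)=g_{S_z}(z)=g(z).
\]
So every $g(z)$ lies in $\Lambda$. By (\ref{eq:old}) and (\ref{eq:new}), so does the error $v(\G)-v(\G_{\mathcal L})$ of the list built so far.

Choose generators of $\Lambda$ greedily among the gadget vectors. Each new generator at least doubles the subgroup generated, so at most $|O|\log_2m$ are chosen. The error is a combination of them with coefficients in $\{0,\dots,m-1\}$. Add the corresponding gadgets, at most $\sigma sm^2$ in number, to the list. Now $v(\G_{\mathcal L})\equiv v(\G)\pmod m$. Together with Step~3, this shows that the projection from $\G':=\G_{\mathcal L}$ to $\G$ is faithful. It is the identity on $M$.

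\smallskip\noindent\emph{Step 5: the new decomposition.}
The new core consists of $M$ and the kept nodes. The new regions are the non-empty remainders of the pieces. A piece has at most $2s\beta$ kept nodes, so the breadth is at most $\beta+2s\beta\leq\kappa\beta$. The list has at most $\sigma s(\beta^2+\theta+m^2)\leq3\sigma s\theta m^2\beta^2$ gadgets, and each adds at most $m+2s\beta\leq3ms\beta$ to the size. The size is therefore at most $\kappa\beta^3\sigma$. \QED

\subsection*{Complexity issues}

For a fixed finite set $\PP$ of recognizable predicates, $m$ is a constant, $\theta$ is at most exponential in the length of $C_0$, and $s,d,c$ are polynomial. The bound of Corollary~\ref{cor:small} is thus exponential for $c=1$, and doubly exponential in general. A guessed model can be checked in time polynomial in its size and the length of $C_0$. Together with Corollary~\ref{cor:hard} and Theorem~\ref{th:undec}, this proves the dichotomy.

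\begin{theorem}\label{th:dich}
Let $\PP$ be a finite set of Presburger-definable predicates.
\begin{enumerate}
\item If all members of $\PP$ are recognizable, then concept satisfiability for $\LQ[\PP]$, with numbers in binary, is \NEXP-complete. It remains so with unions of chains of the same length, and it is in 2-\NEXP\ with arbitrary uniform roles.
\item Otherwise, concept satisfiability for $\LQ[\PP]$ is undecidable.
\end{enumerate}
\end{theorem}

The same upper bounds hold if concepts may contain arbitrary congruences $\sum a_it_i\equiv b\pmod q$ with all numbers given in binary. In that case take for $m$ the product of the moduli, which is at most exponential in the input length.

\subsection{Limits of the decidability result}\label{sec:limits}

The proof above depends on the division of a model into levels. An ABox can prevent such a division, and so can a union of chains of different lengths. We show that no new predicate at all can then be allowed. The reduction uses an individual that is connected to all grid points, an idea that goes back to the spy points of \cite{BSe95} and the start individuals of \cite{BS99,Gr03}. Here the numerical predicate is what forces the connections.

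Let $P\subseteq\N^{1+q}$, $q\geq0$, be any predicate that is not a threshold predicate. In some argument position, arbitrarily large values can be increased by one so as to change the truth value of $P$. After permuting arguments, and replacing $P$ by its complement if necessary, we may assume:
\begin{equation}\label{eq:sens}
\text{for arbitrarily large $N$ there is $\bar y$ such that $P(N,\bar y)$ holds and $P(N+1,\bar y)$ fails.}
\end{equation}

Let $\mathcal D=(D,H,V)$ be a tiling system, with horizontal and vertical matching relations $H,V\subseteq D\times D$. Grid points receive a colour $u\in(\Z/2\Z)^2$. Put $u_1=u+(1,0)$, $u_2=u+(0,1)$, $u_3=u+(1,1)$, and $M_1=H$, $M_2=V$. We use concept names $\cn{Spy},W,F,Y_1,\dots,Y_q$, and $X_{u,e}$ for colours $u$ and $e\in D$. Define
\begin{align*}
\cn{Cell}_{u,e}:={}&W\sqcap X_{u,e}\sqcap\bigsqcap_{(u',e')\neq(u,e)}\neg X_{u',e'}\sqcap\bigsqcap_{j}\neg Y_j,\\
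\cn{Ptr}_u:={}&\neg\cn{Spy}\sqcap(\#(R.\top)=1)\sqcap\exists R.\textstyle\bigsqcup_e\cn{Cell}_{u,e},\\
\cn{Test}_u:={}&\exists R.\cn{Spy}\sqcap\exists R.\cn{Ptr}_u\sqcap(\#(R.\top)=2)\sqcap P\big(\#(R^2.W),\#(R^2.\bar Y)\big),\\
\cn{Check}_{u,e}:={}&(\#(R^4.\cn{Ptr}_{u_3})\leq1)\sqcap\bigsqcap_{i=1,2}\exists R.\big(\cn{Ptr}_{u_i}\sqcap\exists R.\textstyle\bigsqcup_{(e,e')\in M_i}\cn{Cell}_{u_i,e'}\big),\\
\cn{Step}_{u,e}:={}&\exists R.\cn{Check}_{u,e}\sqcap\bigsqcap_{i=1,2}\big(\exists R.\cn{Test}_{u_i}\sqcap(\#(R^2.\cn{Ptr}_{u_i})=1)\big),\\
C_{\mathcal D}:={}&\cn{Spy}\sqcap(\#(R^3.\cn{Spy})\leq1)\sqcap(\#(R.(F\sqcap\neg W))=1)\\
&\sqcap P\big(\#(R.W),\#(R.\bar Y)\big)\sqcap\neg P\big(\#(R.(W\sqcup F)),\#(R.\bar Y)\big)\\
&\sqcap\exists R.\big(\textstyle\bigsqcup_{u,e}\cn{Cell}_{u,e}\big)\sqcap\forall R.\bigsqcap_{u,e}(\cn{Cell}_{u,e}\Rightarrow\cn{Step}_{u,e}).
\end{align*}
Here $\#(\rho.\bar Y)$ stands for $\#(\rho.Y_1),\dots,\#(\rho.Y_q)$.

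\begin{lemma}\label{lem:loop}
The ABox $\{R(a,a),C_{\mathcal D}(a)\}$ is consistent iff $\mathcal D$ admits a tiling that is periodic in both directions.
\end{lemma}
\Proof
Take a model. Let $N$ and $\bar y$ be the values of $\#(R.W)$ and $\#(R.\bar Y)$ at $a$. Then $P(N+1,\bar y)$ fails. Call an $R$-successor of $a$ a \emph{cell} if it satisfies some $\cn{Cell}_{u,e}$. The set of cells is finite and non-empty. A cell $x$ of colour $u$ has exactly one $R^2$-successor $\pi_i(x)$ in $\cn{Ptr}_{u_i}$, for $i=1,2$. Let $f_i(x)$ be the only $R$-successor of $\pi_i(x)$.

Consider an $R$-successor of $x$ in $\cn{Test}_{u_i}$. Because of the loop, $a$ is its own only $R^3$-successor in $\cn{Spy}$. So the two successors of the test element are $a$ and $\pi_i(x)$, and its $R^2$-successors are $f_i(x)$ and the $R$-successors of $a$. If $f_i(x)$ were not an $R$-successor of $a$, the test would assert $P(N+1,\bar y)$. Hence $f_i(x)$ is a cell, of colour $u_i$.

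Let $e$ be the domino type of $x$. A successor of $x$ in $\cn{Check}_{u,e}$ has $\pi_1(x)$ and $\pi_2(x)$ as successors. So the domino types of $f_1(x)$ and $f_2(x)$ match that of $x$. Both $\pi_2(f_1(x))$ and $\pi_1(f_2(x))$ are $R^4$-successors of this element in $\cn{Ptr}_{u_3}$, and thus they coincide. Hence $f_1$ and $f_2$ commute. As there are finitely many cells, some $p\geq1$ satisfies $f_i^{2p}=f_i^p$ for $i=1,2$. The domino types of $f_1^{p+i}f_2^{p+j}(x)$, for $i,j\geq0$, have period $p$ in both directions and extend to the required tiling.

Conversely, take a tiling with an even period $p$ in both directions, and choose $N\geq p^2$ and $\bar y$ by (\ref{eq:sens}). The cells are the points of $(\Z/p\Z)^2$. Each belongs to $W$ and to the $X_{u,e}$ given by its position modulo $2$ and its tile. For each cell $x$ there is a pointer whose only successor is $x$. Each cell has three successors of its own. Two are test elements, whose successors are $a$ and the pointer to the right, respectively upper, neighbour. The third has these two pointers as its successors.

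The element $a$ is the only instance of $\cn{Spy}$. Its successors are itself, the cells, and further elements without successors: $N-p^2$ in $W$, $y_j$ in $Y_j$, and one in $F$, each in a single concept name. The instances of $\cn{Ptr}_u$ are exactly the pointers to cells of colour $u$, and every test element sees the counts $(N,\bar y)$. The $R^4$-successors of the third successor of $x$ are $a$ and the pointers to $x+(2,0)$, $x+(1,1)$ and $x+(0,2)$, of which only the middle one has colour $u_3$. Hence $a$ is an instance of $C_{\mathcal D}$. \QED

\begin{theorem}\label{th:limits}
For a finite set $\PP$ of arbitrary numerical predicates, the following are equivalent:
\begin{enumerate}
\item all members of $\PP$ are threshold predicates;
\item ABox consistency is decidable for $\LQ[\PP]$;
\item concept satisfiability is decidable for $\ALCQ(\circ,\sqcup)[\PP]$.
\end{enumerate}
\end{theorem}
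\Proof
If (1) fails, then (2) fails by Lemma~\ref{lem:loop} and \cite{GK72}. So does (3), because
\[
\exists R.(C_{\mathcal D}\sqcap\exists R.\cn{Spy})\sqcap\big(\#((R\sqcup R\circ R).\cn{Spy})\leq1\big)
\]
is satisfiable iff the ABox of the Lemma is consistent. Indeed, the number restriction forces a loop at the instance of $C_{\mathcal D}$. In the other direction, add a new predecessor of $a$ to the model built in the Lemma.

If (1) holds, ordinary selection of witnesses suffices. Take a model of the input, and $\theta$ such that all its predicates and number restrictions are invariant under $\approx_{\theta,1}$. Label elements with the subconcepts they satisfy. For each element $x$, non-empty suffix $w$ of a chain, and subconcept $D$, let $X(x,w,D)$ be the set of $w$-successors of $x$ labelled with $D$. Choose $\theta$ of its members, or all of them if there are fewer, and keep the first edge of one $w$-path to each. Keep also the edges required by the ABox, and delete all others.

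By induction on $|w|$, each set $X(x,w,D)$ is unchanged or retains at least $\theta$ members. This is clear for $|w|=1$. For $w=R\circ w'$, either some kept $R$-successor $y$ of $x$ retains $\theta$ members of $X(y,w',D)$, or all these sets are unchanged and the chosen members remain reachable. The property passes to unions, so all labels remain correct. The out-degree now has a computable bound, and only the elements within distance $d$ of the named individuals, or of the instance of the concept, matter, where $d$ is the depth of the input. This gives a computable bound on the size of a model, and hence (2) and (3). \QED

\section{Conclusions}

We have determined which Presburger predicates can be applied to the numbers of successors along role chains without losing decidability, over finitely branching interpretations. Table~\ref{tab:status} collects the results. The reason for the negative entries of the last row is that one shared number already lets $\LQ$ describe arbitrary finite structures: its schemas define exactly the first-order spectra. Congruences escape this because, in a layered model, they can be repaired by local duplication.

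\begin{table}[ht]
\centering\small
\begin{tabular}{|l|c|c|c|}\hline
Presburger predicates & chains, and unions & uniform roles & ABoxes, or\\
 & of equal length & & arbitrary unions\\ \hline\hline
all threshold & \NEXP-complete & in \NEXP\ \cite{Gr03} & decidable\\ \hline
all recognizable, & \NEXP-complete & in 2-\NEXP & undecidable\\
not all threshold & & & \\ \hline
not all recognizable & undecidable & undecidable & undecidable\\ \hline
\end{tabular}
\caption{Satisfiability for $\LQ[\PP]$ and its extensions, with numbers in binary.}\label{tab:status}
\end{table}

Three questions remain. The first is the exact complexity when congruences are combined with intersections of chains, which lies between \NEXP\ and 2-\NEXP. The second is whether Theorems~\ref{th:spectra} and~\ref{th:undec} hold with unqualified terms, since our reductions use qualification. The third is the status of concept satisfiability in $\LQ[\PP]$ for predicates that are not Presburger-definable.

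\end{document}
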